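\documentclass[a4paper,12pt]{article}
\usepackage[round,comma]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Xn}{\mathbb{X}_n}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{Minimax clustering on regular supports\\ with adversarial outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
\footnotesize\noindent
We study how many outliers a clustering procedure can withstand when nothing is assumed about their positions. The groups have weights bounded below. They are spread, with densities bounded above and below, on connected regular subsets of $\R^D$ of integer dimension $d\ge2$, separated by a small gap $\delta\gtrsim(\log n/n)^{1/d}$. An adversary who sees them places a small fraction $\varepsilon$ of the $n$ observations. For supports that satisfy a relative isoperimetric inequality, such as bi-Lipschitz images of a cube, we determine the minimax proportion of misclassified points. Exact recovery is possible for $\varepsilon\lesssim\delta^d$, the rate is $(\varepsilon/\delta)^{d/(d-1)}$ for $\delta^d\lesssim\varepsilon\lesssim\delta$, and the error is of constant order for $\varepsilon\gtrsim\delta$. Without isoperimetry, the error jumps from zero to a constant at $\varepsilon\asymp\delta^d$. The upper bounds follow from an oracle inequality for a polynomial-time variant of single linkage that uses neither $\varepsilon$ nor $\delta$. For groups of comparable weights and large $n$, it needs only the number of groups, at the price of logarithmic factors in the condition on $\delta$ and in the exact recovery threshold.

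\medskip\noindent
{\bf Keywords:} Clustering, Adversarial contamination, Minimax rate, Isoperimetry, Vertex separator.\\
{\bf AMS Subject Classification:} 62H30, 62G35, 62C20
\end{abstract}
\hrule

\section{Introduction}

Many clustering methods look for connected groups and make no parametric assumption on their shape. Examples are single linkage \citep[see][]{har75}, DBSCAN \citep{ester96} and estimators of the cluster tree \citep{bala13,chau14}. Their common weakness is chaining: a few observations lying between two groups can join them.

Most theoretical guarantees avoid this phenomenon by assumption. In \citet{maier09}, \citet{arias11} and \citet{little20}, the outliers are diffuse or stay away from the groups. Our starting point is the work of \citet{kpr22}, who seek to recover $M$ connected groups knowing only $M$, with as few conditions on the outliers as possible. Their algorithm, OSL, cuts the single linkage dendrogram where the $M$-th largest cluster is biggest. They prove an oracle inequality, and deduce consistency when the outliers have a bounded density and either the groups have positive codimension or the proportion of outliers vanishes fast enough. In their simulations, however, OSL fails in most runs once the outliers concentrate on a segment between two groups. This raises the question of whether such a failure can be avoided.

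In this paper we remove all assumptions on the positions of the outliers and find the optimal error. Let the supports be connected, regular, of integer dimension $d\ge2$ and separated by a small gap $\delta\gtrsim(\log n/n)^{1/d}$. Let the weights be bounded below, the densities be bounded above and below, and the proportion $\varepsilon$ of outliers be at most a small constant. If the supports satisfy a relative isoperimetric inequality, the minimax proportion of misclassified observations is
\begin{equation}\label{eq:intro}
\begin{cases}
0\ \text{ with high probability} & \text{if }\varepsilon\lesssim\delta^d,\\
\text{of order }(\varepsilon/\delta)^{d/(d-1)} & \text{if }\delta^d\lesssim\varepsilon\lesssim\delta,\\
\text{of order }1 & \text{if }\varepsilon\gtrsim\delta.
\end{cases}
\end{equation}
The main regime is the middle one. There, a chain of outliers can be denser than the groups at every scale below $\delta$, so that discarding points of low density does not remove it. Consistent clustering nevertheless remains possible as long as $\varepsilon/\delta\to0$, whatever the fixed dimension $d$. We also prove that this regime disappears if the isoperimetric assumption is dropped.

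Our procedure asks how many points must be removed to cut a chain, and ignores its density. It solves a linear program that puts a weight on each observation, and then runs single linkage for the resulting path lengths. Its analysis rests on an oracle inequality that holds in any separable metric space and allows non-integer dimensions and intersecting supports.

Adversarial outliers have been studied for clusters defined by centers, see \citet{bdh14} and \citet{jana23}. For groups of general shape, the closest work is \citet{jiang19}, who prove robustness and consistency guarantees for a modification of DBSCAN. We are not aware of an earlier form of \eqref{eq:intro}. Isoperimetric cuts of neighborhood graphs appear in \citet{app12}, and \citet{roos26} use minimum cuts to certify that topological features resist outliers.

Several of our tools are borrowed. The linear program belongs to the family of metric relaxations of balanced separators \citep{lr99,enrs99,fhl08}, and its constraints are modeled on the dual of the $k$-median relaxation \citep{jv01}. The idea that a well-connected part of a graph collapses to a small ball in a relaxation is used for semi-random graphs by \citet{mmv12} and \citet{lv18}. We obtain this collapse from a telescoping argument \citep[see][]{hk00} and the truncation of \citet{hed72}. This gives the exponent in \eqref{eq:intro} and avoids the logarithmic losses of general separator algorithms. The lower bounds use two models with the same contaminated distribution, as in \citet{cgr18}.

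Section~\ref{sec:framework} sets up the model and the loss. Section~\ref{sec:algo} describes the procedure, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:proofs} contains the proofs.

\section{Mathematical framework}\label{sec:framework}

The data lie in a separable metric space $E$, for instance $\R^D$. We write $|x-y|$ for the distance and $B(x,r)$ for the closed ball.

\subsection{Generative model}

Let $n,M\ge2$, let $\gamma_1,\dots,\gamma_M$ be positive weights with sum one, and let $\prob_1,\dots,\prob_M$ be distributions with supports $S_1,\dots,S_M$. Each of the $n$ observations independently receives the label $0$ with probability $\varepsilon$, and the label $i\ge1$ with probability $(1-\varepsilon)\gamma_i$. Observations with a label $i\ge1$ are drawn independently from $\prob_i$ and are called \emph{inliers}. An adversary then sees the labels and the inliers, and places the observations with label $0$, the \emph{outliers}, anywhere in $E$. The labels are not observed.

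This covers independent sampling from $\varepsilon\prob_0+(1-\varepsilon)\sum_i\gamma_i\prob_i$ for every distribution $\prob_0$. We denote the sample by $\Xn$ and the set of observations with label $i$ by $G_i$. Observations at the same location are counted as distinct points.

\subsection{Assumptions}

Fix real numbers $K\ge1$, $d\ge1$, $\theta\ge1$ and $\alpha>0$.

\begin{description}
\item[(H1)] Each $S_i$ is compact and connected, with diameter at most $1$. There are exponents $s_i\ge0$ with $\max_i s_i=d$ such that
\[
K^{-1}R^{s_i}\le\prob_i(B(x,R))\le KR^{s_i},\qquad x\in S_i,\ 0<R\le1.
\]
\end{description}
This corresponds to the density and regularity assumptions of \citet{kpr22}, with an additional upper bound on the densities.

\begin{description}
\item[(H2)] We have $(1-\varepsilon)\gamma_i\ge2\alpha$ for all $i$, and $\varepsilon\le\alpha/16$.
\end{description}
If $\max_i\gamma_i<2\min_i\gamma_i$, as in \citet{kpr22}, then $\min_i\gamma_i>1/(2M-1)$. In that case \textbf{(H2)} holds with $\alpha=1/(4M)$ whenever $\varepsilon\le1/(64M)$. We have not optimized the numerical constants.

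For $A\subseteq S_i$, let $\partial_rA=\{y\in S_i:\dist(y,A)<r,\ \dist(y,S_i\setminus A)<r\}$.
\begin{description}
\item[(H3)] We have $\theta<d$. For all $i$, all Borel sets $A\subseteq S_i$, all $x\in S_i$ and $0<r\le R\le1$,
\[
\min\big\{\prob_i(B(x,R)\cap A),\,\prob_i(B(x,R)\setminus A)\big\}
\le K\Big(\frac Rr\Big)^{\theta}\prob_i\big(B(x,KR)\cap\partial_rA\big).
\]
\end{description}
This relative isoperimetric inequality excludes narrow necks inside a group. The main case is $\theta=1$, where it is a form of the $L^1$ Poincar\'e inequality. It holds for bi-Lipschitz images of cubes carrying a density bounded above and below (Lemma~\ref{lem:cube}). Larger values of $\theta$ give weaker conditions, suited to fractal supports.

\begin{description}
\item[(H4)] For some $\delta\in(0,1]$, we have $\dist(S_i,S_j)\ge\delta$ for all $i\ne j$.
\end{description}
Our exact recovery results do not use \textbf{(H3)}, and the oracle inequality does not use \textbf{(H4)}.

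Throughout, $c$ and $C$ denote positive constants that depend only on $(K,d,\theta,\alpha)$ and may change from line to line. Note that $M\le1/(2\alpha)$.

\subsection{Clustering risk}

A procedure returns disjoint subsets $\cX_1,\dots,\cX_M$ of $\Xn$. Its loss is the proportion of misclassified inliers,
\[
L_n(\cX)=\frac1n\min_{\pi}\sum_{i=1}^M|G_i\setminus\cX_{\pi(i)}|,
\]
where $\pi$ ranges over the permutations of $\{1,\dots,M\}$. The way the outliers are assigned does not matter. We speak of \emph{exact recovery} when $L_n=0$. In the model of \citet{kpr22}, $\prob(L_n>0)$ is their clustering risk.

\section{Single linkage with vertex cuts}\label{sec:algo}

\subsection{Dealing with chains of outliers}

\paragraph{Example}
Let $\prob_1$ and $\prob_2$ be uniform on two parallel $d$-dimensional cubes of diameter $1$ that face each other at distance $\delta$ in $\R^{d+1}$. Let $\prob_0$ be uniform on the segment between their centers. For $r\le\delta$, a ball of radius $r$ centered on the segment has mass at least $\varepsilon r/\delta$, whereas the groups give mass at most $Cr^d$ to any ball of radius $r$. When $\varepsilon>C\delta^d$, the chain is therefore denser than the groups at every radius $r\le\delta$. At larger radii the two cubes are directly linked.

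The chain is still cheap to cut. Opening a gap of width $r$ in it costs a mass $\varepsilon r/\delta$, while a gap of the same width across a cube costs a mass of order $r$. The first cost is much smaller when $\varepsilon\ll\delta$.

\medskip
An \emph{$r$-path} is a finite sequence of observations in which consecutive terms are at distance at most $r$. The example suggests the following benchmark:
\[
F(r)=\min\big\{|T|:\ T\subseteq\Xn\text{ meets every $r$-path from $G_i$ to $G_j$, for all }1\le i<j\le M\big\}.
\]
It depends on the labels and is nondecreasing in $r$. Under \textbf{(H4)}, $F(r)\le|G_0|$ for $r<\delta$.

\subsection{A linear program}

Fix $r>0$. For weights $\omega:\Xn\to[0,\infty)$, write $\omega(A)=\sum_{x\in A}\omega(x)$. Let $\ell(x,z)$ be the smallest total weight of an $r$-path from $x$ to $z$, both ends included, with $\ell(x,z)=\infty$ if there is no such path. The function $\ell$ is symmetric and satisfies the triangle inequality. Moreover $\ell(x,x)=\omega(x)$ and
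\begin{equation}\label{eq:step}
\ell(x,z)\le\omega(x)+\ell(y,z)\qquad\text{if }|x-y|\le r.
\end{equation}
For an integer $1\le m\le1/\alpha$, let $W_m(r)$ be the minimum of $\omega(\Xn)$ over all weights $\omega$ and all $u:\Xn\to[0,1]$ such that
\begin{equation}\label{eq:LP}
\sum_{x\in\Xn}u(x)\ge m\alpha n
\qquad\text{and}\qquad
\sum_{x\in\Xn}\big(u(x)-\ell(x,z)\big)_+\le\alpha n\quad\text{for all }z\in\Xn.
\end{equation}
Thus $u$ selects a mass $m\alpha n$, and the weights must prevent more than $\alpha n$ of it from gathering around any one point. The choice $\omega\equiv u\equiv1$ is feasible.

This is a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. Indeed, introduce variables $\lambda(x,z)$ and $v(x,z)\ge0$, and replace the second condition in \eqref{eq:LP} by
\begin{gather*}
\lambda(z,z)\le\omega(z),\qquad \lambda(x,z)\le\omega(x)+\lambda(y,z)\quad\text{if }|x-y|\le r,\\
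v(x,z)\ge u(x)-\lambda(x,z),\qquad\sum_xv(x,z)\le\alpha n.
\end{gather*}
The first line forces $\lambda\le\ell$ and allows $\lambda=\min(\ell,1)$, so the two formulations are equivalent.

\begin{rem}
If the $M$-th largest single linkage cluster at radius $r$ has at least $\alpha n$ points, then $W_M(r)=0$. The size of this cluster is the quantity maximized by OSL. One may view $W_M(r)$ as a relaxed count of the points that must be removed to make it large.
\end{rem}

\subsection{VSL algorithm}

Besides $M$, $\alpha$ and $\theta$, the \emph{vertex-cut single linkage} algorithm (VSL) uses two numbers $q,k\ge1$. The default values depend only on $M$ and $n$:
\begin{equation}\label{eq:default}
\alpha=1/(4M),\qquad\theta=1,\qquad q=\log n,\qquad k=\log^2n.
\end{equation}
Put $\tau=\alpha/16$ and $\cD_n=\{2^{-j}:j\in\mathbb Z,\ 0\le j\le\log_2n\}$.

\begin{enumerate}
\item For $r\in\cD_n$, let $V(r)$ be the $\lceil\alpha n/2\rceil$-th smallest of the $n$ counts $|\Xn\cap B(x,r)|$, $x\in\Xn$. Call $r$ \emph{admissible} if $V(r)\ge k$.
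\item Choose an admissible radius $\widehat r$ that minimizes $\sigma_M$, where
\[
\sigma_m(r)=\frac{\big(W_m(r)-V(r)/q\big)_+}{nr^\theta}.
\]
Take optimal weights for $W_M(\widehat r)$, and the associated function $\ell$.
\item Call $z\in\Xn$ \emph{central} if at least $\alpha n/2$ observations $x$ satisfy $\ell(x,z)\le\tau$. Join two central points $z,z'$ if $\ell(z,z')\le3\tau$. The connected components are the \emph{cores}.
\item Assign each observation to the nearest core for the distance of $E$.
\end{enumerate}
Ties are broken by a fixed rule. If no radius is admissible, or if the number of cores is not $M$, the output is arbitrary. We denote the output by $\widehat\cX$. The algorithm uses only pairwise distances and runs in time polynomial in $n$.

\section{Main results}\label{sec:main}

Our first result bounds the loss of VSL by the cost of the best separator at the best radius.

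\begin{theorem}\label{thm:oracle}
Assume \textbf{(H1)} and \textbf{(H2)}. There is a constant $q_0=q_0(K,d,\theta,\alpha)$ with the following property. Let $q\ge q_0$ and $q_0\log n\le k\le n/q_0$, and put $r_n=C(k/n)^{1/d}$. With probability at least $1-e^{-ck}$, simultaneously for all positions of the outliers:
\begin{enumerate}
\item[(i)] if $F(r)\le c\,nr^d/q$ for some $r\in[r_n,1]$, then $L_n(\widehat\cX)=0$;
\item[(ii)] if \textbf{(H3)} also holds, then
\[
L_n(\widehat\cX)\le C\inf_{r_n\le r\le1}\left(\frac{F(r)}{nr^\theta}\right)^{d/(d-\theta)}.
\]
\end{enumerate}
\end{theorem}

No constant depends on the ambient space. When the supports are separated, the outliers themselves form a separator, and we obtain the following rates.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:oracle}, assume also \textbf{(H4)} and $n\delta^d\ge Cqk$. With probability at least $1-2e^{-ck}$, for all positions of the outliers:
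\begin{enumerate}
\item[(i)] if $\varepsilon\le c\,\delta^d/q$, then $L_n(\widehat\cX)=0$;
\item[(ii)] under \textbf{(H3)}, $L_n(\widehat\cX)\le C(\varepsilon/\delta^\theta)^{d/(d-\theta)}$;
\item[(iii)] under \textbf{(H3)}, if $\varepsilon\le c\,\delta^\theta/q$, then $M$ is the largest integer $m\le1/\alpha$ such that $\sigma_m(r)\le1/q$ for some admissible $r$.
\end{enumerate}
\end{corollary}

Suppose that the assumptions hold with $\alpha=1/(4M)$ and $\theta=1$. The default values \eqref{eq:default} are then valid for $n\ge n_0(K,d,M)$. For $n\delta^d\ge C\log^3n$, they give exact recovery when $\varepsilon\le c\delta^d/\log n$, and the bound $C(\varepsilon/\delta)^{d/(d-1)}$ with no logarithmic factor. This requires no knowledge of $\varepsilon$, $\delta$, $d$ or $K$. Part (iii) shows that $M$ can be estimated when $\alpha$ is known.

We now turn to lower bounds. Let $\cP(\varepsilon,\delta)$ be the class of models, adversary included, that satisfy \textbf{(H1)}--\textbf{(H4)} with a proportion of outliers at most $\varepsilon$. Let $\cP_0(\varepsilon,\delta)$ be the larger class obtained by dropping \textbf{(H3)}. We work in the following setting.
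\begin{description}
\item[(S)] The space $E$ is $\R^D$ with the distance $\|x-y\|^{1/\theta}$, and $d/\theta\in\{2,\dots,D\}$. Moreover $\alpha=1/(4M)$, $\varepsilon\le\alpha/16$, and $K$ is at least a constant depending only on $d/\theta$.
\end{description}
The case $\theta=1$ is the usual Euclidean one. The other cases test the sharpness of the exponent for $\theta>1$.

\begin{theorem}\label{thm:lower}
Assume \textbf{(S)}, $\delta\le c$ and $\varepsilon\ge C\delta^d$. Every procedure $\cX$, possibly randomized and possibly depending on $(\varepsilon,\delta)$, satisfies
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{\cP(\varepsilon,\delta)}\esp L_n(\cX)\ge c\min\big\{1,(\varepsilon/\delta^\theta)^{d/(d-\theta)}\big\}$ and $\displaystyle\sup_{\cP(\varepsilon,\delta)}\prob(L_n(\cX)>0)\ge\tfrac12-e^{-cn\delta^d}$;
\item[(ii)] $\displaystyle\sup_{\cP_0(\varepsilon,\delta)}\esp L_n(\cX)\ge c$.
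\end{enumerate}
These bounds hold even if the outliers are drawn independently from a fixed distribution.
\end{theorem}

Together, these results give the precise form of \eqref{eq:intro}.

\begin{theorem}\label{thm:minimax}
Assume \textbf{(S)} and $C(\log n/n)^{1/d}\le\delta\le c$. Run VSL with $q=q_0$ and $k=C_0\log n$, where $C_0=C_0(K,d,\theta,\alpha)$ is a suitable constant.
\begin{enumerate}
\item[(i)] If $\varepsilon\le c\delta^d$, then $\displaystyle\sup_{\cP_0(\varepsilon,\delta)}\prob(L_n(\widehat\cX)>0)\le n^{-2}$.
\item[(ii)] If $\varepsilon\ge C\delta^d$, then, up to factors depending only on $(K,d,\theta,\alpha)$,
\[
\inf_{\cX}\sup_{\cP(\varepsilon,\delta)}\esp L_n(\cX)\ \asymp\ \sup_{\cP(\varepsilon,\delta)}\esp L_n(\widehat\cX)\ \asymp\ \min\left\{1,\Big(\frac{\varepsilon}{\delta^\theta}\Big)^{d/(d-\theta)}\right\}.
\]
\end{enumerate}
\end{theorem}

The Euclidean rate has a geometric explanation. A mass $\varepsilon$ can fill a gap of width $\delta$ over an area of order $\varepsilon/\delta$. A surface of that area can enclose a volume of order $(\varepsilon/\delta)^{d/(d-1)}$, and the data cannot tell to which group this volume belongs. The theorem says that the adversary can do no better, even after seeing the sample.

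\begin{rem}
Theorem~\ref{thm:oracle} also applies to groups that touch or cross. Assume \textbf{(H1)}--\textbf{(H3)} with $\theta=1$. Suppose that $\prob_i(\dist(\cdot,S_j)\le r)\le Kr^b$ for all $i\ne j$ and $r\le1$, where $1<b\le d$. For instance, $b=2$ for two cubes that cross orthogonally along a set of dimension $d-2$. Take $r=\max(\varepsilon^{1/b},r_n)$, and remove the outliers and the inliers within distance $r$ of another support. By \eqref{eq:binom} below, $F(r)\le Cnr^b$ with probability at least $1-2^{-k}$. Hence $L_n(\widehat\cX)\le Cr^{(b-1)d/(d-1)}$ with probability at least $1-2e^{-ck}$.
\end{rem}

\begin{rem}
Our adversary cannot delete inliers. The bound of Theorem~\ref{thm:oracle}(ii) requires running VSL with a value of $\theta$ for which \textbf{(H3)} holds, and we do not prove adaptation to $\theta$. Finally, VSL is much more expensive to compute than OSL.
\end{rem}

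\section{Proofs}\label{sec:proofs}

Assumptions \textbf{(H1)} and \textbf{(H2)} are in force in Lemmas~\ref{lem:counts}--\ref{lem:iso}. We use two Chernoff bounds for a binomial variable $Y$:
\begin{equation}\label{eq:binom}
\prob(Y\ge2\esp Y+t)\le2^{-t}\quad(t\ge0),\qquad\prob(Y\le\esp Y/2)\le e^{-\esp Y/8}.
\end{equation}
The first follows from $\esp\,2^Y\le e^{\esp Y}$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:counts}
Let $q_0$ be large enough and $q_0\log n\le k\le n/q_0$. There is an event $\Omega$ of probability at least $1-e^{-ck}$, depending only on the labels and the inliers, on which the following holds for all positions of the outliers.
\begin{enumerate}
\item[(a)] $|G_0|\le\alpha n/4$. For $i\ge1$, $G_i\subseteq S_i$ and $|G_i|\ge\alpha n$.
\item[(b)] Every $r\in\cD_n$ with $nr^d\ge Ck$ is admissible.
\item[(c)] If $r$ is admissible, then $c\,nr^d\le V(r)\le Cnr^d$ and, for all $i\ge1$, $y\in S_i$ and $R\ge r$,
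\begin{equation}\label{eq:counts}
|G_i\cap B(y,r/8)|\ge c\,nr^{s_i},\qquad|G_i\cap B(y,R)|\le CnR^{s_i}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:binom} and \textbf{(H2)}, (a) fails with probability at most $Ce^{-cn}$.

Let $R\in\cD_n$. A ball $B(y,R)$ that contains some $x\in G_i$ is contained in $B(x,2R)$. Given that a fixed observation has label $i$ and position $x$, the number of other points of $G_i$ in $B(x,2R)$ is binomial with mean at most $Kn(2R)^{s_i}$. Apply \eqref{eq:binom} with $t=\alpha k/16\ge1$, and take a union bound over the observations and the radii. Outside an event of probability $Cn^2e^{-ck}$,
\begin{equation}\label{eq:upper}
|G_i\cap B(y,R)|\le C_1nR^{s_i}+\alpha k/8\qquad\text{for all }i\ge1,\ y\in E,\ R\in\cD_n.
\end{equation}
Choose $i$ with $s_i=d$. For $r\in\cD_n$ and any positions of the outliers, double counting gives
\[
\frac1{|G_i|}\sum_{x\in G_i}|\Xn\cap B(x,r)|=\frac1{|G_i|}\sum_{y\in\Xn}|G_i\cap B(y,r)|\le\frac{C_1}{\alpha}nr^d+\frac k8.
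\]
At least half of the points of $G_i$ have a count of at most twice this average. Hence $V(r)\le2C_1nr^d/\alpha+k/4$. An admissible radius therefore satisfies $V(r)\le Cnr^d$ and $nr^d\ge ak$, where $a=3\alpha/(8C_1)$. In particular $k\le CnR^{s_j}$ for all $j$ and $r\le R\le1$. The upper bound in \eqref{eq:counts} now follows from \eqref{eq:upper}, after rounding $R$ up to an element of $\cD_n$. It is trivial for $R\ge1$.

Next, let $r\in\cD_n$ satisfy $nr^d\ge ak$, and let $i\ge1$ be arbitrary. Take a maximal subset of $S_i$ with mutual distances greater than $r/16$. By \textbf{(H1)} it has at most $Cr^{-d}\le Cn$ elements. The ball of radius $r/16$ around each of them contains a binomial number of points of $G_i$, with mean at least $c\,nr^{s_i}\ge cak$. Each ball $B(y,r/8)$ with $y\in S_i$ contains one of these balls. By \eqref{eq:binom}, the lower bound in \eqref{eq:counts} holds for all such $r$, $i$ and $y$, outside an event of probability $Cn^2e^{-ck}$.

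For these radii every inlier has a count of at least $c\,nr^d$. Since $|G_0|<\alpha n/2$, we get $V(r)\ge c\,nr^d$. This gives (b) and completes (c). The total probability of failure is at most $Cn^2e^{-ck}$, and the factor $Cn^2$ is absorbed when $q_0$ is large.
\end{proof}

In Lemmas~\ref{lem:round}--\ref{lem:iso} we work on $\Omega$. We fix an admissible radius $r$ and arbitrary weights $\omega$, and we write $w=\omega(\Xn)$. Sets $H_i\subseteq G_i$, $1\le i\le M$, are called \emph{tight} if $\ell(x,x')\le\tau$ for all $i$ and all $x,x'\in H_i$. They are called \emph{large} if $\sum_i|G_i\setminus H_i|\le\alpha n/8$.

\begin{lemma}\label{lem:round}
Suppose that $(\omega,u)$ satisfies \eqref{eq:LP} for some $m\ge M$, and that $H_1,\dots,H_M$ are tight and large. Then $m=M$, and step 3 of the algorithm produces exactly $M$ cores. They can be numbered so that step 4 assigns to the $i$-th core every observation within distance $r/2$ of $H_i$.
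\end{lemma}

\begin{proof}
Let $H=\bigcup_iH_i$. By Lemma~\ref{lem:counts}(a), $|\Xn\setminus H|\le3\alpha n/8$ and $|H_i|\ge\alpha n/2$.

Suppose that $z_1,\dots,z_p\in\Xn$ and $\lambda\ge0$ satisfy $\min_j\ell(x,z_j)\le\lambda$ for all $x\in H$. Then $u(x)\le\lambda+\sum_j(u(x)-\ell(x,z_j))_+$ on $H$, and $u\le1$ elsewhere. Summing and using \eqref{eq:LP}, we find
\begin{equation}\label{eq:cover}
m\alpha\le p\alpha+\lambda+3\alpha/8.
\end{equation}
Taking one point in each $H_i$ and $\lambda=\tau$ gives $m<M+1$, so $m=M$.

Now let $x\in H_i$ and $x'\in H_j$, with $i\ne j$. Take the point $x$, and one point in each $H_l$ with $l\ne i,j$. Then \eqref{eq:cover} applies with $p=M-1$ and $\lambda=\tau+\ell(x,x')$. Since $\alpha=16\tau$, we obtain
\begin{equation}\label{eq:far}
\ell(x,x')\ge9\tau.
\end{equation}

Every point of $H$ is central. Conversely, since $|\Xn\setminus H|<\alpha n/2$, every central point $z$ satisfies $\ell(x,z)\le\tau$ for some $x\in H$. Let $\cC_i\supseteq H_i$ be the set of central points for which $x$ can be taken in $H_i$. Two points $z,z'$ of $\cC_i$ satisfy $\ell(z,z')\le3\tau$. If $z\in\cC_i$ and $z'\in\cC_j$ with $i\ne j$, then $\ell(z,z')\ge7\tau$ by \eqref{eq:far}. The cores are therefore $\cC_1,\dots,\cC_M$.

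Finally, such points $z\in\cC_i$ and $z'\in\cC_j$ satisfy $|z-z'|>r$. Otherwise, concatenating two paths would give an $r$-path of weight at most $2\tau$ from $H_i$ to $H_j$. So a point within distance $r/2$ of $H_i$ is at distance more than $r/2$ from every other core.
\end{proof}

It remains to show that small weights admit tight sets. Fix $i\ge1$. For $y\in S_i$, let $p(y)$ be a point of least weight in $G_i\cap B(y,r/8)$, with ties broken by index. The map $p$ is Borel and, by \eqref{eq:counts},
\begin{equation}\label{eq:light}
\omega(p(y))\le\frac{C\,\omega(G_i\cap B(y,r/8))}{nr^{s_i}}.
\end{equation}

\begin{lemma}\label{lem:conn}
Any two points $x,x'$ of $G_i$ satisfy $\ell(x,x')\le\omega(x)+\omega(x')+Cw/(nr^d)$. Consequently, there is a constant $c_1>0$ such that, if $w\le c_1nr^d$, there exist tight and large sets $H_i$ with every point of $G_i$ within distance $r/8$ of $H_i$.
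\end{lemma}

\begin{proof}
Let $N$ be a maximal subset of $S_i$ with mutual distances greater than $r/4$. The finitely many closed balls $B(y,r/4)$, $y\in N$, cover the connected set $S_i$. Hence the graph on $N$ that joins points at distance at most $r/2$ is connected. Take a path $y_1,\dots,y_j$ of distinct vertices of this graph, with $|x-y_1|\le r/4$ and $|x'-y_j|\le r/4$. Then $x,p(y_1),\dots,p(y_j),x'$ is an $r$-path. The balls $B(y_l,r/8)$ are disjoint and $r^{s_i}\ge r^d$, so summing \eqref{eq:light} proves the first claim.

Let $H_i=\{x\in G_i:\omega(x)\le\tau/3\}$. If $c_1$ is small, these sets are tight. They are large because $\sum_i|G_i\setminus H_i|\le3w/\tau\le3c_1n/\tau$. By \eqref{eq:light}, $p(x)\in H_i$ for every $x\in G_i$.
\end{proof}

The next lemma is the main step. It handles weights whose total is large enough to block entire balls.

\begin{lemma}\label{lem:iso}
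Assume \textbf{(H3)} and $w>c_1nr^d$, and put $t=w/(nr^\theta)$. There exist tight sets $H_i$ such that
\[
\sum_{i=1}^M|G_i\setminus H_i|\le Cn\,t^{d/(d-\theta)}.
\]
\end{lemma}

\begin{proof}
Fix $i$, and write $G=G_i$ and $s=s_i$. Let $R_j=2^jr$ for $0\le j\le J$, where $R_J=1$. For $x\in G$, define
\[
a_j(x)=\frac{R_j^{\theta-s}}{nr^\theta}\,\omega\big(G\cap B(x,2KR_j)\big).
\]

\emph{Step 1: a Poincar\'e inequality for path lengths.}
Fix $x_0\in G$ and put $f(y)=\ell(p(y),x_0)$ for $y\in S_i$. This function takes finitely many values, all finite by Lemma~\ref{lem:conn}. Let $g(y)$ be the difference between the maximum and the minimum of $f$ on $\{y'\in S_i:|y-y'|<r/4\}$. If $y'$ and $y''$ lie in this set, then $|p(y')-p(y'')|\le r$. By \eqref{eq:step} and \eqref{eq:light},
\[
g(y)\le\frac{C\,\omega(G\cap B(y,r))}{nr^s}.
\]
Fubini's theorem and \textbf{(H1)} then give, for $x\in G$,
\[
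\int_{B(x,KR_j)}g\,d\prob_i\le\frac{C}{nr^s}\sum_{v\in G\cap B(x,2KR_j)}\omega(v)\,\prob_i(B(v,r))\le\frac Cn\,\omega\big(G\cap B(x,2KR_j)\big).
\]
Let $B_j=B(x,R_j)$, and let $b_j$ be a median of $f$ under $\prob_i(\cdot\mid B_j)$. For each $y$, the set of levels $\lambda$ with $y\in\partial_{r/4}\{f>\lambda\}$ is an interval of length $g(y)$. Applying \textbf{(H3)} to each level set, we get
\begin{align}
\int_{B_j}|f-b_j|\,d\prob_i
&=\int_\R\min\big\{\prob_i(B_j\cap\{f>\lambda\}),\,\prob_i(B_j\cap\{f\le\lambda\})\big\}\,d\lambda\nonumber\\
&\le K\Big(\frac{4R_j}{r}\Big)^\theta\int_{B(x,KR_j)}g\,d\prob_i\ \le\ CR_j^s\,a_j(x).\label{eq:poincare}
\end{align}

\emph{Step 2: telescoping.}
Put $B_{-1}=B(x,r/8)$, and let $f_j$ be the mean of $f$ under $\prob_i(\cdot\mid B_j)$. For $0\le j\le J$, the balls $B_{j-1}\subseteq B_j$ both have mass at least $cR_j^s$. By \eqref{eq:poincare}, $f_{j-1}$ and $f_j$ are both within $Ca_j(x)$ of $b_j$.

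If $y\in S_i\cap B_{-1}$, then $x$ is a candidate in the definition of $p(y)$. Hence $\omega(p(y))\le\omega(x)$ and $|p(y)-x|\le r$. By \eqref{eq:step}, $|f_{-1}-\ell(x,x_0)|\le\omega(x)$. Since $B_J\supseteq S_i$, summing over $j$ yields
\[
\Big|\ell(x,x_0)-\int f\,d\prob_i\Big|\le\omega(x)+C_2\sum_{j=0}^Ja_j(x).
\]
We use this bound at $x$ and at $x_0$, and recall that $\ell(x_0,x_0)=\omega(x_0)$. For all $x,x_0\in G$,
\begin{equation}\label{eq:pointwise}
\ell(x,x_0)\le\Phi(x)+\Phi(x_0),\qquad\text{where }\Phi=2\omega+C_2\sum_{j=0}^Ja_j.
\end{equation}
The function $\Phi$ does not depend on $x_0$.

\emph{Step 3: counting the points where $\Phi$ is large.}
Let $\rho=(C_3t)^{1/(d-\theta)}$, with a constant $C_3\ge1/c_1$ to be chosen. The assumption on $w$ gives $\rho\ge r$. Since $s\le d$ and $R_j\le1$, we have $a_j(x)\le tR_j^{\theta-d}$. Therefore, for every $x\in G$,
\[
C_2\sum_{j:R_j>\rho}a_j(x)\le\frac{C_2\,t\rho^{\theta-d}}{1-2^{\theta-d}}=\frac{C_2}{C_3(1-2^{\theta-d})}\le\frac\tau4,
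\]
provided $C_3$ is large enough. The other scales are bounded on average. By \eqref{eq:counts},
\[
\sum_{x\in G}a_j(x)=\frac{R_j^{\theta-s}}{nr^\theta}\sum_{v\in G}\omega(v)\,|G\cap B(v,2KR_j)|\le Cn\,tR_j^\theta.
\]
Also $\omega(G)\le w=ntr^\theta\le nt\rho^\theta$. The function $\Phi_0=2\omega+C_2\sum_{j:R_j\le\rho}a_j$ thus satisfies
\[
\sum_{x\in G}\Phi_0(x)\le Cn\,t\rho^\theta\le Cn\,t^{d/(d-\theta)}.
\]
Let $H_i=\{x\in G:\Phi_0(x)\le\tau/4\}$. On this set $\Phi\le\tau/2$, so the sets $H_i$ are tight by \eqref{eq:pointwise}. Markov's inequality and a sum over $i$ conclude the proof.
\end{proof}

The last lemma provides the examples needed for the lower bounds.

\begin{lemma}\label{lem:cube}
Let $s\ge1$ be an integer, and let $\varphi$ be a $\Lambda$-bi-Lipschitz map from $[0,1]^s$ onto a set $S\subseteq E$ of diameter at most $1$. Let $\mu$ be a probability with density between $1/\Lambda$ and $\Lambda$ with respect to the image of Lebesgue measure. Then $(S,\mu)$ satisfies the inequalities of \textbf{(H1)} with exponent $s$ and the inequality of \textbf{(H3)} with $\theta=1$, for a constant $K$ depending only on $(s,\Lambda)$.
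\end{lemma}

\begin{proof}
In this proof the constants depend on $(s,\Lambda)$. Let $x=\varphi(\xi)$ and $T_a=[0,1]^s\cap B(\xi,a)$. We have
\[
\varphi(T_{R/\Lambda})\subseteq S\cap B(x,R)\subseteq\varphi(T_{\Lambda R})\subseteq B(x,\Lambda^2R),
\]
which gives \textbf{(H1)}.

Let $A\subseteq S$ be a nonempty Borel set, $T=T_{\Lambda R}$ and $\Gamma=\varphi^{-1}(\partial_rA)$. The function $g=\min\{1,2\dist(\varphi(\cdot),A)/r\}$ is $(2\Lambda/r)$-Lipschitz. At each point outside $\Gamma$, it is locally constant and equals the indicator of $\varphi^{-1}(S\setminus A)$. The Poincar\'e inequality on a convex set \citep{ad04} states that $\int_T|g-\bar g|\le\frac12\operatorname{diam}(T)\int_T\|\nabla g\|$, where $\bar g$ is the mean of $g$ on $T$. Since $|\bar g|+|1-\bar g|\ge1$,
\[
\min\big\{\vol(T\cap\{g=0\}),\,\vol(T\cap\{g=1\})\big\}\le\int_T|g-\bar g|\le C\frac Rr\vol(T\cap\Gamma).
\]
Replacing $\{g=0\}$ and $\{g=1\}$ by $\varphi^{-1}(A)$ and $\varphi^{-1}(S\setminus A)$ increases the left-hand side by at most $\vol(T\cap\Gamma)$. As $R\ge r$, the inclusions above and the density bounds give \textbf{(H3)}.
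\end{proof}

\subsection{Proof of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We work on $\Omega$. We first check that, for every $r$,
\begin{equation}\label{eq:relax}
W_M(r)\le2F(r).
\end{equation}
Let $T$ attain $F(r)$. Set $\omega=2$ on $T$ and $\omega=0$ elsewhere. Set $u=\alpha n/|G_i|\le1$ on $G_i$ for $i\ge1$, and $u=0$ on $G_0$. Inliers $x,x'$ from different groups satisfy $\ell(x,x')\ge2$. For any $z$, the inliers $x$ with $\ell(x,z)<1$ therefore lie in a single group. So \eqref{eq:LP} holds with $m=M$, and \eqref{eq:relax} follows.

By Lemma~\ref{lem:counts}(c), we may choose $q_0$ so large that
\begin{equation}\label{eq:q}
2V(r)/q\le c_1nr^d\qquad\text{for every admissible }r.
\end{equation}
Let $r\in[r_n,1]$, and let $r'$ be the power of $2$ in $(r/2,r]$. If the constant in $r_n$ is large, then $r'\ge n^{-1/d}\ge1/n$, and $r'$ is admissible by Lemma~\ref{lem:counts}(b). By \eqref{eq:relax} and Lemma~\ref{lem:counts}(c),
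\begin{equation}\label{eq:score}
\sigma_M(\widehat r)\le\sigma_M(r')\le C\,\frac{\big(F(r)-c\,nr^d/q\big)_+}{nr^\theta}.
\end{equation}

Suppose first that $W_M(\widehat r)\le2V(\widehat r)/q$. Then \eqref{eq:q} and Lemmas~\ref{lem:round} and~\ref{lem:conn} give $L_n(\widehat\cX)=0$. Under the assumption of (i), \eqref{eq:score} gives $\sigma_M(\widehat r)=0$, so we are in this case. This proves (i).

For (ii), we may now assume that $W_M(\widehat r)>2V(\widehat r)/q$. Then
\[
t:=\frac{W_M(\widehat r)}{n\widehat r^{\,\theta}}\le2\sigma_M(\widehat r)\le C\frac{F(r)}{nr^\theta}.
\]
If $W_M(\widehat r)\le c_1n\widehat r^{\,d}$, the loss is again zero. Otherwise, Lemma~\ref{lem:iso} provides tight sets that miss at most $C_4nt^{d/(d-\theta)}$ inliers. If $C_4t^{d/(d-\theta)}\le\alpha/8$, these sets are large, and Lemma~\ref{lem:round} gives $L_n(\widehat\cX)\le C_4t^{d/(d-\theta)}$. If not, $L_n(\widehat\cX)\le1\le(8C_4/\alpha)\,t^{d/(d-\theta)}$. Taking the infimum over $r$ proves (ii).
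\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\delta/2\ge r_n$. By \eqref{eq:binom}, with probability at least $1-2^{-k}$,
\[
F(\delta/2)\le|G_0|\le2\varepsilon n+k.
\]
We work on the intersection of this event with $\Omega$. Let $c_2$ be a small constant. The condition on $\delta$ allows us to assume that $k\le c_2n\delta^d/q$.

If $\varepsilon\le c_2\delta^d/q$, then $F(\delta/2)\le3c_2n\delta^d/q$, and Theorem~\ref{thm:oracle}(i) gives $L_n(\widehat\cX)=0$. Otherwise $k\le\varepsilon n$, so $F(\delta/2)\le3\varepsilon n$, and we apply Theorem~\ref{thm:oracle}(ii). This proves (i) and (ii).

For (iii), if $\varepsilon\le c_2\delta^\theta/q$, then $F(\delta/2)\le3c_2n\delta^\theta/q$. For $c_2$ small, \eqref{eq:score} gives $\sigma_M(\widehat r)\le1/q$. Conversely, suppose that $m\ge M$ and $\sigma_m(r)\le1/q$ for some admissible $r$, and take optimal weights for $W_m(r)$. If $W_m(r)\le c_1nr^d$, Lemma~\ref{lem:conn} provides tight and large sets. Otherwise \eqref{eq:q} gives $W_m(r)/(nr^\theta)\le2\sigma_m(r)\le2/q$, and Lemma~\ref{lem:iso} provides such sets if $q_0$ is large. In both cases $m=M$ by Lemma~\ref{lem:round}.
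\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It is enough to treat $\theta=1$. Indeed, a ball of radius $R$ for $\|x-y\|^{1/\theta}$ is a Euclidean ball of radius $R^\theta$. A Euclidean model of dimension $d/\theta$, isoperimetric exponent $1$ and gap $\delta^\theta$ is therefore a model of dimension $d$, exponent $\theta$ and gap $\delta$ for this distance, with the same $K$. Moreover $(d/\theta)/(d/\theta-1)=d/(d-\theta)$. So let $\theta=1$. We work in $\R^d\times\{0\}\subseteq\R^D$.

\emph{A two-point bound.}
Suppose that two models, indexed by $v\in\{0,1\}$, produce independent observations with the same distribution $\mu$, and that in each model the label is a function of the position. Suppose that the points of a set $A$ have label $1$ in both models, while the points of a set $Q$ have label $2$ in model $0$ and label $1$ in model $1$.

Given the output of a procedure, let $L^v$ be its loss in model $v$, attained by a permutation $\pi_v$. If some observation in $A$ is correctly classified in both models, then $\pi_0(1)=\pi_1(1)$. If some observation in $Q$ is, then $\pi_0(2)=\pi_1(1)$. These two equalities are incompatible. With $N_A$ and $N_Q$ the numbers of observations in $A$ and $Q$, it follows that
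\[
L^0+L^1\ge\frac{\min(N_A,N_Q)}n\ge\frac{N_AN_Q}{n^2}.
\]
Since $\esp N_AN_Q=n(n-1)\mu(A)\mu(Q)$ and $n\ge2$, we get
\begin{equation}\label{eq:twopoint}
\max_v\esp L^v\ge\frac{\mu(A)\mu(Q)}4,\qquad\max_v\prob(L^v>0)\ge\frac{1-e^{-n\mu(A)}-e^{-n\mu(Q)}}2.
\end{equation}

\emph{Common setting.}
Write the points of $[-1,1]^d$ as $(x_1,y)$, with $y\in[-1,1]^{d-1}$. Put $h=3\sqrt d\,\delta$. The conditions on $\delta$ and $\varepsilon$ allow us to assume that $h\le1/8$ and $\varepsilon\ge2^{d-1}h^d$. Let $A=[-1,0]\times[-1,1]^{d-1}$.

In both constructions, $U$ is a subset of $[-1,1]^d$ that contains $A$. The supports $S_3,\dots,S_M$ are translates of $A$, at distance at least $1$ from the cube and from each other. The distribution $\mu$ is uniform on $U\cup S_3\cup\dots\cup S_M$, whose volume lies between $2^{d-1}$ and $M2^{d-1}$. Model $v$ splits $U$ into two supports $S_1^v,S_2^v$ and a region of outliers, each carrying the restriction of $\mu$. Both supports will have volume at least $2^{d-2}$, hence mass at least $1/(2M)=2\alpha$. At the end we shrink the picture by the factor $2\sqrt d$. Then all supports have diameter at most $1$, and a gap of $h/\sqrt2$ becomes a gap of at least $\delta$.

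\emph{Proof of (i).}
Let $\rho=\min\{1/4,(\varepsilon/h)^{1/(d-1)}\}$, so that $\rho\ge2h$. Take a cube with a slit that is filled near its center:
\[
U=[-1,1]^d\setminus\{0<x_1<h,\ \|y\|>\rho\}.
\]
Put $b_0(y)=0$ and $b_1(y)=(\rho-\|y\|)_+$. Within the cube, define
\[
S_1^v=\{x_1\le b_v(y)\},\qquad S_2^v=\{x_1\ge b_v(y)+h\}.
\]
These sets are contained in $U$. The rest of $U$ is $\{b_v(y)<x_1<b_v(y)+h,\ \|y\|\le\rho\}$, which has mass at most $h\rho^{d-1}\le\varepsilon$. The function $x_1-b_v(y)$ is $\sqrt2$-Lipschitz, so the two supports are at distance at least $h/\sqrt2$.

The height of each support above $y$ is a $1$-Lipschitz function with values in $[5/8,5/4]$. This gives the required volume. It also shows, by an affine stretch of the first coordinate, that each support is a bi-Lipschitz image of a cube with a constant depending only on $d$. By Lemma~\ref{lem:cube}, both models belong to $\cP(\varepsilon,\delta)$.

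The cone $Q=\{h\le x_1\le b_1(y)\}$ lies in $S_2^0\cap S_1^1$. Its height and its base radius equal $\rho-h\ge\rho/2$, so $\mu(Q)\ge c\rho^d$. Also $A\subseteq S_1^0\cap S_1^1$ and $\mu(A)\ge1/M$. Since $\rho^d\ge c\min\{1,(\varepsilon/\delta)^{d/(d-1)}\}$ and $\rho\ge\delta$, \eqref{eq:twopoint} proves (i).

\emph{Proof of (ii).}
We now use two slits, each crossed by a small cylinder:
\begin{gather*}
U=[-1,1]^d\setminus\bigcup_{v\in\{0,1\}}\{v/4<x_1<v/4+h,\ \|y\|>h\},\\
S_1^v=U\cap\{x_1\le v/4\},\qquad S_2^v=U\cap\{x_1\ge v/4+h\}.
\end{gather*}
In model $v$ the outliers fill the cylinder of slit $v$, which has mass at most $h^d\le\varepsilon$. The supports are at distance $h$ and have volume at least $2^{d-2}$.

Each support is a box, or two boxes joined by a cylinder of length and radius $h$. All the boxes have sides at least $1/8$. A ball of radius $R$ centered in the cylinder contains a part of it of volume at least $cR^d$ if $R\le2h$. If $R>2h$, it contains a ball of radius $R/2$ centered in a box. So \textbf{(H1)} holds with a constant depending only on $d$, and both models belong to $\cP_0(\varepsilon,\delta)$.

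The slab $Q=[h,1/4]\times[-1,1]^{d-1}$ lies in $S_2^0\cap S_1^1$ and has mass at least $1/(8M)$. Now \eqref{eq:twopoint} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Choose $C_0\ge q_0$ so that the probability $2e^{-ck}$ in Corollary~\ref{cor:rate} is at most $n^{-2}$. The condition on $\delta$ ensures that $n\delta^d\ge Cqk$ and $k\le n/q_0$. Part (i) is then Corollary~\ref{cor:rate}(i).

For (ii), Corollary~\ref{cor:rate}(ii) gives $\esp L_n(\widehat\cX)\le C(\varepsilon/\delta^\theta)^{d/(d-\theta)}+n^{-2}$. When $\varepsilon\ge\delta^d$, we have $n^{-2}\le\delta^d\le(\varepsilon/\delta^\theta)^{d/(d-\theta)}$. Together with $L_n\le1$, this proves the upper bound. The lower bound is Theorem~\ref{thm:lower}(i).
\end{proof}

\end{document}
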